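\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}

\title{\large\textsf{\textbf{Minimax limits on the evidence for minimum reversion}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how accurately the extra drift in Kleinow and Vellekoop's minimum reversion model can be estimated when the target of the reversion is unknown, for instance an unknown weighted average of order statistics. There are $C$ populations and $T$ periods, the differences between populations start in equilibrium, and the reversion rate, autoregression coefficient and noise covariance are known.

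For exchangeable, positively correlated Gaussian noise with fixed parameters, the minimax mean squared error is of order $\log(1+C/T)$. Adding populations therefore makes the problem harder, and uniformly consistent estimation is possible if and only if $T/C\to\infty$. We find the exact constant for symmetric targets when $C$ is large and $C/T$ tends to zero or infinity. For population-specific noise and general monotone targets the threshold is the same up to logarithms. In an exchangeable calibration to the published mortality estimates, every rule for choosing between reversion to the minimum and reversion to the cross-sectional mean has a worst-case error probability above $0.37$.
\end{abstract}

\section{Introduction}

Time series models for related populations usually contain a force that keeps the populations together; examples for mortality are given by \citet{LiLee} and \citet{Dowd}. Such a force has a strength and a target. The strength governs how far the populations wander from each other, and the target affects where they go as a group.

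\citet{KV} let every population revert to the current minimum. They prove co-integration, and for two populations they compute the resulting extra downward drift, which they interpret as the gain from learning. In four mortality data sets the Bayesian Information Criterion (BIC) prefers their model to one without reversion, and they conclude that part of the improvement in mortality is due to learning from the best performer. They also propose replacing the minimum by other rank statistics.

In this paper we ask how far that evidence can be strengthened, by any statistical method or by adding countries. We keep the drift, reversion and autoregression parameters common to all populations, as in their fitted model, and start the differences between populations in equilibrium. Only the drift and the target are unknown. All the targets we consider produce the same co-integrating relations. The extra drift, however, points down for the minimum, vanishes for the cross-sectional mean and points up for the maximum.

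Our main result, Proposition \ref{main}, concerns exchangeable, positively correlated noise. For fixed parameters, the minimax mean squared error for the extra drift is of order $\log(1+C/T)$. The lower bound already holds for weighted averages of order statistics, and an explicit estimator attains it over all monotone equivariant targets. Proposition \ref{hetero} shows that over this larger class the rate survives, up to a factor $\log^4T$ in the sample size, for population-specific or even independent noise with volatilities bounded above and below. For exchangeable, positively correlated noise we also show that merely telling the minimum from the mean takes of order $\log C$ periods. In the same setting, the BIC comparison with the no-reversion model eventually selects minimum reversion whatever the true target.

Several lines of work are related to ours. The difficulty of separating imitation from common influences is the reflection problem of \citet{Manski}. Static peer effect models with an extreme order statistic, a nonlinear social norm or general rank weights are studied by \citet{TaoLee}, \citet{Boucher} and \citet{Herstad}. The last of these identifies the weights from many independent networks, with covariates as instruments. Our estimator uses the identity of \citet{Stein}, as do estimators for index models \citep{Yang}, together with soft thresholding at a level familiar from \citet{DJ}. The device of letting an unknown regression function imitate noise appears in the lower bounds of \citet{Wang}.

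In contrast to the peer effect models, we observe a single group over time, without instruments, and let its size grow. We know of no earlier lower bound or optimal estimator for this problem.

Section \ref{sec:model} specifies the model and derives the minimax rates. Section \ref{sec:evidence} treats testing, the BIC and the mortality calibration, and Section \ref{sec:conclusion} concludes.

\section{Reversion to an Unknown Target}\label{sec:model}

\subsection{Specification}

Let $C\ge2$. A {\sl target} is a function $g:\R^C\to\R$ that is nondecreasing in each coordinate and satisfies
\[
g(\alpha_0\one+\alpha_1y)=\alpha_0+\alpha_1g(y),\qquad \alpha_0\in\R,\ \alpha_1\ge0 .
\]
This equivariance is natural for mortality period effects, whose origin and scale are arbitrary. A target lies between the minimum and the maximum and is Lipschitz. Almost everywhere, $\nabla g$ is a probability vector and $g(y)=y'\nabla g(y)$.

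Let ${\cal G}$ be the class of all targets and ${\cal S}$ the class of permutation invariant targets. Let ${\cal L}$ consist of the averages $\sum_kw_ky_{(k)}$ of the order statistics $y_{(1)}\le\dots\le y_{(C)}$, where $w$ is a probability vector. Then ${\cal L}\subset{\cal S}\subset{\cal G}$.

We observe $\kappa_0,\dots,\kappa_{T+1}\in\R^C$, where
\begin{equation}\label{model}
\kappa_{t+1,c}-\kappa_{t,c}=\mu+\zeta(\kappa_{t,c}-\kappa_{t-1,c})+\lambda\{g(\kappa_t)-\kappa_{t,c}\}+\ell_cW_{t+1,0}+\nu_cW_{t+1,c}.
\end{equation}
The $W_{t,c}$ are independent standard Gaussian variables. The loadings are $\ell_c=\sigma_c\rho_c$ and $\nu_c=\sigma_c\sqrt{1-\rho_c^2}$, with $\sigma_c>0$ and $|\rho_c|<1$. We take $\lambda\in(0,1)$ and $\zeta\in(-\frac12,1)$. For $g=\min$ this is the specification fitted by \citet{KV}, and these ranges contain their estimates.

Write the noise vector as $BW_{t+1}$ and put
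\[
\Sigma=BB',\qquad \tau^2=(\one'\Sigma^{-1}\one)^{-1},\qquad p=\tau^2\Sigma^{-1}\one,\qquad Q=I-\one p',
\]
\[
s^2=\frac{1+\zeta}{(1-\zeta)\lambda(2+2\zeta-\lambda)},\qquad \beta=\lambda s .
\]
Since $|\zeta|<1$ and $0<\lambda<2+2\zeta$, the recursion
\[
X_{t+1}=(1+\zeta-\lambda)X_t-\zeta X_{t-1}+W_{t+1}/s
\]
has a causal stationary solution in $\R^{C+1}$. Its coordinates are independent and have variance one. We write $r_j$ for their autocorrelations and set $K=\sum_{j\in{\mathbb Z}}|r_j|$, $V_t=BX_t$ and $Y_t=QV_t$.

Throughout, the differences start in equilibrium: $Q\kappa_t=sY_t$ for $t=0,1$, while $p'\kappa_0$ and $p'\kappa_1$ are given constants. We define the {\sl learning effect} as
\[
\delta(g)=-\beta\,\E g(Y_t)=-\beta\,\E g(V_t).
\]

\begin{proposition}\label{reduction}
For every target, $Q\kappa_t=sY_t$ for all $t$. The data are equivalent to $Y=(Y_0,\dots,Y_{T+1})$, whose law does not depend on $(\mu,g)$, together with
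\begin{equation}\label{regression}
U_t=\mu+\beta g(Y_t)+\tau\varepsilon_t,\qquad t=1,\dots,T,
\end{equation}
where the $\varepsilon_t$ are independent standard Gaussian variables, independent of $Y$. Moreover, $\E(\kappa_{t+1,c}-\kappa_{t,c})\to\{\mu-\delta(g)\}/(1-\zeta)$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Apply $Q$ to \eqref{model}. As $Q\one=0$, both $\mu$ and $g$ disappear, and $Q\kappa_t$ satisfies the same recursion as $sY_t$. Applying $p'$ instead gives \eqref{regression} for
\[
U_t=p'\{\kappa_{t+1}-\kappa_t-\zeta(\kappa_t-\kappa_{t-1})\},\qquad \tau\varepsilon_t=p'BW_{t+1}.
\]
The sequences $p'BW_t$ and $QBW_t$ are independent because $Q\Sigma p=\tau^2Q\one=0$. The data can be rebuilt recursively from $(Y,U)$. The last claim follows from $\E U_t=\mu-\delta(g)$ and $\E Y_t=0$.
\end{proof}

For $C=2$, $\zeta=0$ and $g=\min$, this recovers the drift in Proposition 2 of \citet{KV}. For a class ${\cal F}$ of targets we study the minimax risk
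\[
R({\cal F})=\inf_{\hat\delta}\ \sup_{\mu\in\R,\ g\in{\cal F}}\E\{\hat\delta-\delta(g)\}^2 .
\]
Estimators may use the true $\lambda$, $\zeta$, $\sigma_c$ and $\rho_c$. Our lower bounds therefore also apply when these must be estimated.

Below, $A$ is a positive constant that may change from line to line, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_j$ is the $L^j$ norm. Let $M(m)$ be the expected maximum of $m$ independent standard Gaussian variables. Then $0<M(m)\le\sqrt{2\log m}$ for $m\ge2$, and $M(m)\sim\sqrt{2\log m}$. We use three standard facts, in which $\xi$ is a standard Gaussian vector.
\begin{itemize}
\item[(G1)] For Lipschitz $f$, $\Var f(\xi)\le\E|\nabla f(\xi)|^2$. The right side may be halved if $f$ is even.
\item[(G2)] For square integrable $f$, $\Var\{T^{-1}\sum_{t=1}^Tf(X_t)\}\le (K/T)\Var f(X_1)$.
\item[(G3)] If $f$ is $L$-Lipschitz then $\|f(\xi)-\E f(\xi)\|_8\le AL$, with $A$ universal.
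\end{itemize}
The first two follow from the Hermite expansion of $f$: the component of degree $k$ contributes $k$ times its variance to $\E|\nabla f|^2$ and has autocorrelations $r_j^k$. The third is Gaussian concentration \citep[Chapter 5]{BLM}.

Put $\sigma_{\max}=\max_c\sigma_c$ and $\nu_{\max}=\max_c\nu_c$. The gradient of $g(Y_t)=g(V_t)-p'V_t$ with respect to $X_t$ satisfies
\begin{equation}\label{gradient}
|B'(\nabla g-p)|^2=(\nabla g)'\Sigma\nabla g-\tau^2\le\sigma_{\max}^2-\tau^2 .
\end{equation}
Part (b) of the next lemma is the hypercontractive argument of \citet{Talagrand}; see also \citet{Chatterjee}.

\begin{lemma}\label{lem}
{\rm(a)} $\beta^2K$ is bounded by a constant that depends only on $\zeta$.

{\rm(b)} If $g\in{\cal S}$ and $\xi$ is standard Gaussian in $\R^C$, then $\Var g(\xi)\le2/\log C$.
\end{lemma}

\begin{proof}
(a) Let $z_1,z_2$ be the roots of $z^2-(1+\zeta-\lambda)z+\zeta$. The moving average representation of $sX_t$ gives $s^2K\le\prod_i(1-|z_i|)^{-2}$, and $\lambda=(1-z_1)(1-z_2)$. Hence $\beta\sqrt K\le\prod_i|1-z_i|/(1-|z_i|)$. This bound is continuous in $\lambda\in(0,1]$. As $\lambda\to0$ the roots are eventually real and tend to $1$ and $\zeta$, so the bound tends to $(1-\zeta)/(1-|\zeta|)$.

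(b) We have $0\le\partial_cg\le1$ and, by symmetry, $\E\,\partial_cg(\xi)=1/C$. Let $\xi^r$ be a jointly Gaussian copy of $\xi$ with coordinatewise correlation $r$. The Gaussian covariance identity and hypercontractivity give
\[
\Var g(\xi)=\int_0^1\sum_c\E\{\partial_cg(\xi)\partial_cg(\xi^r)\}\,dr
\le\int_0^1C\|\partial_1g\|_{1+r}^2\,dr
\le\int_0^1C^{-\frac{1-r}{1+r}}\,dr\le\frac2{\log C}.\qedhere
\]
\end{proof}

\subsection{An estimator of the learning effect}

The mean of $U_t$ reveals only $\mu-\delta$. We separate the two terms without estimating $g$, by measuring how $U_t$ responds to the dispersion of the populations.

First redraw $X_1,\dots,X_T$ from their conditional law given $Y$, which is known. In this subsection $X$ denotes the redrawn variables. The pair $(X,Y)$ has its original law and is now independent of $\varepsilon$. For $u\ge0$ let
\[
\psi(y)=\sgn(y)(|y|-u)_+,\qquad \phi(y)=y\psi(y)-\psi'(y),
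\]
and define
\[
H_t=X_{t,0}^2-1+\sum_{c=1}^C\phi(X_{t,c}),\qquad
\hat\delta_u=-\frac1T\sum_{t=1}^TU_t(H_t-\bar H).
\]
A bar over a time series denotes its average over $t=1,\dots,T$. Averaging $\hat\delta_u$ over the redraw removes the randomization and does not increase the risk.

\begin{proposition}\label{upper}
Let $q=1+Ce^{-u^2/2}$. For all $\mu\in\R$ and $g\in{\cal G}$,
\[
\|\hat\delta_u-\delta(g)\|_2\le\beta\nu_{\max}u+\sqrt{2q/T}\,(\tau+A\omega_g),
\]
where $\omega_g=\sigma_{\max}^{2/3}\{\Var g(Y_1)\}^{1/6}\le\sigma_{\max}$ and $A$ depends only on $\zeta$.
\end{proposition}

\begin{proof}
The bound on $\omega_g$ follows from (G1) and \eqref{gradient}. With $G_t=g(Y_t)-\E g(Y_t)$,
\begin{equation}\label{decomp}
-\hat\delta_u=\beta\,\overline{GH}-\beta\bar G\bar H+\frac\tau T\sum_t\varepsilon_t(H_t-\bar H).
\end{equation}
We drop the index $t$ inside expectations. The variable $H$ is centred and even in $X$, and $p'V$ is odd, so $\E(GH)=\E\{g(V)H\}$. Integration by parts and $g(V)=V'\nabla g(V)$ give, respectively,
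\[
\E\{g(V)H\}=\E\sum_c\partial_cg(V)\{\ell_cX_0+\nu_c\psi(X_c)\},\qquad
\E g(V)=\E\sum_c\partial_cg(V)\{\ell_cX_0+\nu_cX_c\}.
\]
Since $|\psi(y)-y|\le u$ and $\nabla g$ is a probability vector,
\begin{equation}\label{bias}
|\beta\,\E(GH)+\delta(g)|\le\beta\nu_{\max}u .
\end{equation}

Next we bound the moments of $H$. With $\varphi$ the standard Gaussian density,
\[
\E\{h(|X_c|-u)\one_{|X_c|>u}\}=2e^{-u^2/2}\int_0^\infty h(z)e^{-uz}\varphi(z)\,dz
\]
for every $h\ge0$. Integration by parts gives $\E\phi^2=\E\psi^2+\E\psi'^2$, which is therefore at most $2e^{-u^2/2}$. Taking $h(z)=(uz+z^2-1)^4$ gives $\E\phi^4\le Ae^{-u^2/2}$. As $H$ is a sum of independent centred terms, $\|H\|_2\le\sqrt{2q}$ and $\|H\|_4\le A\sqrt q$.

By \eqref{gradient}, $G_t$ is $\sigma_{\max}$-Lipschitz in $X_t$. Hence $\bar G$ is $\sigma_{\max}T^{-1/2}$-Lipschitz in $(X_1,\dots,X_T)$, whose covariance matrix has norm at most $K$. Combining (G2), (G3) and $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$ yields $\|G\|_4\le A\omega_g$ and $\|\bar G\|_4\le A\omega_g\sqrt{K/T}$. By (G2) again,
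\[
\|\overline{GH}-\E(GH)\|_2+\|\bar G\bar H\|_2
\le\bigl(\sqrt{K/T}\,\|G\|_4+\|\bar G\|_4\bigr)\|H\|_4\le A\omega_g\sqrt{Kq/T}.
\]
The last term in \eqref{decomp} has $L^2$ norm at most $\tau\|H\|_2/\sqrt T$. These bounds, \eqref{bias} and Lemma \ref{lem}(a) prove the claim.
\end{proof}

\subsection{An analysis of the exchangeable case}

We call the noise {\sl exchangeable} if $\sigma_c=\sigma$ and $\rho_c=\rho\ne0$ for all $c$. Then $\nu_c=\nu$, $p=\one/C$ and $\tau^2=\sigma^2\rho^2+\nu^2/C$. Also $Y_t=\nu(\xi_t-\one p'\xi_t)$, where $\xi_t=(X_{t,1},\dots,X_{t,C})'$. Put
\[
b=\beta\nu,\qquad N=Tb^2/\tau^2,\qquad x=C/\max(N,1).
\]
The learning effect lies between $\delta(\max)=-bM(C)$ and $\delta(\min)=bM(C)$. The number $N$ is an effective sample size. It is of order $\lambda T$ when $\zeta$ and $\rho$ are fixed.

\begin{proposition}\label{main}
Let the noise be exchangeable, and fix $\zeta$ and $\rho$.

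{\rm(i)} There is a constant $A$, depending only on $\zeta$ and $\rho$, such that for all $C\ge2$, $T\ge1$, $\lambda$ and $\sigma$,
\[
A^{-1}b^2\log(1+x)\le R({\cal L})\le R({\cal G})\le Ab^2\log(1+x).
\]

{\rm(ii)} Along any sequence on which $C\to\infty$ and either $x\to0$ or $x\to\infty$,
\[
R({\cal L})\sim R({\cal S})\sim2b^2\log(1+x).
\]
\end{proposition}

\begin{proof}
{\sl Upper bounds.} If $N<1$ then $x=C$, and the estimator $0$ has risk at most $2b^2\log x$. If $N\ge1$, take $u^2=2\log\max(x,1)$ in Proposition \ref{upper}. Then $q=1+\min(C,N)$ and
\[
\|\hat\delta_u-\delta(g)\|_2\le b\bigl\{u+\sqrt{2q/N}\,(1+A\omega_g/\tau)\bigr\}.
\]
Here $q/N\le2\min(x,1)$ and $\omega_g/\tau\le1/|\rho|$. This gives the upper bound in (i), and in (ii) when $x\to\infty$. When $x\to0$ we eventually have $u=0$ and $q/N=x(1+1/C)$. The variables $Y_t$ and $p'\xi_t$ are independent, so
\begin{equation}\label{varY}
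\Var g(Y_t)=\nu^2\{\Var g(\xi_t)-1/C\}.
\end{equation}
By Lemma \ref{lem}(b), $\omega_g/\tau\to0$ uniformly on ${\cal S}$. The risk is thus at most $\{2+o(1)\}b^2x$.

\medskip
{\sl A family of lower bounds.} Let $a\in\R^C$ be the vector of expected order statistics of $\xi_t$, so that $a_{C+1-k}=-a_k$. Take any $e\in\R^C$ with $e_{C+1-k}=-e_k$ and $\sum_k|e_k|=1$. We claim that
\begin{equation}\label{family}
R({\cal L})\ge b^2(a'e)^2\max\Bigl\{\exp(-I_e),\ \frac1{I_e+\pi^2}\Bigr\},\qquad I_e=\frac{N|e|^2}2 .
\end{equation}
For $\theta\in[-1,1]$ the function $g_\theta(y)=\sum_k(|e_k|+\theta e_k)y_{(k)}$ belongs to ${\cal L}$, and $\delta(g_\theta)=-\theta b\,a'e$. Choose $\mu=\delta(g_\theta)$. Then \eqref{regression} becomes
\[
U_t=\beta g_0(Y_t)+\theta bF_t+\tau\varepsilon_t,\qquad F_t=\sum_ke_k\xi_{t,(k)}-a'e .
\]
Since $\sum_ke_k=0$, $F_t$ is a function of $Y_t$. It is centred and even in $\xi_t$, and its gradient is a permutation of $e$. By (G1), $\E F_t^2\le|e|^2/2$. Given $Y$, we thus have a Gaussian shift experiment for $\theta$ with information $J=(b/\tau)^2\sum_tF_t^2$, and $\E J\le I_e$.

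The prior density $\cos^2(\pi\theta/2)$ on $[-1,1]$ has Fisher information $\pi^2$. By the van Trees inequality \citep{GillLevit}, its Bayes risk for $\theta$ is at least $1/(I_e+\pi^2)$.

Now take the uniform prior on $\{-1,1\}$. Let $S$ be the score at $\theta=0$, which is $N(0,J)$ given $Y$ when $\theta=0$. The posterior mean is $\tanh S$, and the mixture has density $\exp(-J/2)\cosh S$ relative to $\theta=0$. By Jensen's inequality, the Bayes risk given $Y$ is
\[
\exp(-J/2)\,\E_0(1/\cosh S\mid Y)\ge\exp(-J/2)/\E_0(\cosh S\mid Y)=\exp(-J).
\]
Since $\E\exp(-J)\ge\exp(-I_e)$, \eqref{family} follows.

\medskip
{\sl Choice of weights.} For $1\le k\le C/2$, let $e$ equal $-1/(2k)$ on the lowest $k$ ranks, $1/(2k)$ on the highest $k$, and zero elsewhere. The $k$ largest coordinates of a vector sum to at least the sum of the maxima of $k$ disjoint blocks. Hence
\begin{equation}\label{topk}
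a'e\ge M(\lfloor C/k\rfloor),\qquad I_e=N/(4k).
\end{equation}
Write $N'=\max(N,1)$. If $x\ge4$, take $k=\lceil N'\rceil$ to get $R({\cal L})\ge b^2\exp(-1/4)M(\lfloor x/2\rfloor)^2$. If $x<4$, take $k=\lfloor C/2\rfloor\ge C/3$ to get $R({\cal L})\ge b^2M(2)^2/\{3/(4x)+\pi^2\}$. This proves (i).

If $x\to\infty$, take $k=\lceil N'\log x\rceil$. Then $I_e\to0$ and $C/k\ge x/(2\log x)$, so $R({\cal L})\ge\{2-o(1)\}b^2\log x$.

If $x\to0$, take $e=a/\sum_k|a_k|$, the weights of \citet{SF}. As $(\sum_k|a_k|)^2\le C|a|^2$, the second bound in \eqref{family} gives
\[
R({\cal L})\ge\frac{2b^2|a|^2}{N+2\pi^2C}.
\]
Each order statistic belongs to ${\cal S}$, so Lemma \ref{lem}(b) gives $|a|^2=C-\sum_k\Var\xi_{t,(k)}\ge C(1-2/\log C)$. Hence $R({\cal L})\ge\{2-o(1)\}b^2x$.
\end{proof}

With all parameters fixed, the risk tends to zero if and only if $T/C\to\infty$. If also $C\to\infty$, then
\[
R({\cal L})\sim2\sigma^2\rho^2\,C/T,
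\]
whatever the strength of the reversion. The reason is that only fluctuations in the cross-sectional dispersion separate $\delta$ from $\mu$, and their relative size is about $(2C)^{-1/2}$. At the other extreme, if $C\to\infty$ and $T=C^{o(1)}$, then $R({\cal L})\sim\delta(\min)^2$. It is then asymptotically minimax to ignore the data and report no learning effect.

\subsection{Population-specific noise}

The preceding lower bound relies on the common shock, which keeps $\tau$ away from zero. If the loadings $\ell_c$ vanish, or differ enough for a linear combination to cancel that shock, then $\tau^2$ can be of order $1/C$. We now construct targets that supply the missing noise themselves.

\begin{proposition}\label{hetero}
Suppose $0<\sigma_-\le\nu_c\le\sigma_c\le\sigma_+$ for all $c$, and let $\eta=\max\{\tau,(\log T)^{-2}\}$. There is a constant $A$, depending only on $\lambda$, $\zeta$, $\sigma_-$ and $\sigma_+$, such that for all $C,T\ge2$,
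\[
A^{-1}\log(1+\eta^2C/T)\le R({\cal G})\le A\log(1+C/T).
\]
\end{proposition}

\begin{proof}
Since $\tau^2=\min_{w'\one=1}w'\Sigma w$, we have $\sigma_-^2/C\le\tau^2\le\sigma_+^2$. The upper bound is then Proposition \ref{upper} with $u^2=2\log\max(C/T,1)$.

\medskip
{\sl Two hypotheses.} Label the populations so that $\ell_1\le\dots\le\ell_C$. For $1\le k\le C/2$ take $k$ disjoint blocks of $m=\lfloor C/k\rfloor$ consecutive labels. Let $g_0(y)$ and $f(y)$ be the averages over these blocks of $(\max+\min)/2$ and $(\max-\min)/2$. Then $g_0$ is odd, and $g_0+\theta f$ is a target for $|\theta|\le1$.

The vector $V_t$ has the law of $\sigma_-\xi$ plus an independent centred vector. Jensen's inequality therefore gives $f_0:=\E f(V_t)\ge\sigma_-M(m)$. Because the loadings are sorted, the derivative of $f(V_t)$ in $X_{t,0}$ is at most $\sigma_+/k$ in absolute value. Only $2k$ of its other derivatives are nonzero, each at most $\sigma_+/(2k)$ in absolute value. As $f(Y_t)=f(V_t)$, (G3) shows that $F_t=f(Y_t)-f_0$ satisfies $\|F_t\|_4^2\le A/k$.

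Let $h$ be an odd target, possibly drawn at random independently of the noise, and let $\theta\in(0,1]$. Consider
\[
g_\pm=\tfrac12(g_0\pm\theta f+h),\qquad \mu_\pm=\delta(g_\pm)=\mp\tfrac12\beta\theta f_0 .
\]
Under these hypotheses,
\[
U_t=\tfrac12\beta\{g_0(Y_t)+h(Y_t)\pm\theta F_t\}+\tau\varepsilon_t .
\]
Let $P_\pm$ be the laws of the data, averaged over $h$, and let $d^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. We will choose $h$ so that, for a constant $A_1$,
\begin{equation}\label{hellinger}
d^2\le\frac18+\frac{A_1T\theta^2}{k\eta^2}.
\end{equation}

Assume this for the moment. Put $T^*=8A_1T/\eta^2$, enlarging $A_1$ so that $T^*\ge1$. If $\theta^2/k\le1/T^*$, the total variation distance between $P_+$ and $P_-$ is at most $d\le1/2$. The Bayes risk for estimating the values $\pm\Delta$ is at least $\Delta^2\int\min(dP_+,dP_-)$, so
\[
R({\cal G})\ge\beta^2\theta^2\sigma_-^2M(m)^2/8 .
\]
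If $T^*\le C/4$, choose $\theta=1$ and $k=\lceil T^*\rceil$. Otherwise choose $k=\lfloor C/2\rfloor$ and $\theta^2=\min(1,k/T^*)$. In both cases $R({\cal G})\ge A^{-1}\log(1+C/T^*)$, which gives the lower bound.

To prove \eqref{hellinger} we condition on $Y$, whose law is the same under $P_+$ and $P_-$. Squared Hellinger distance is subadditive over independent observations and is not increased by adding independent noise. Between a density with Fisher information $J$ and its shift by $z$, it is at most $Jz^2/4$.

Taking $h$ to be the arithmetic mean therefore gives $d^2\le AT\theta^2/(k\tau^2)$, which settles the case $\eta=\tau$. Let $n=\lceil A_2\log T\rceil$, with $A_2$ fixed below. The same choice settles the case $C<10n$, because then $\tau^2\ge\sigma_-^2/(10n)$ and so $\eta\le A\tau$. It remains to treat $\eta=(\log T)^{-2}$ and $C\ge10n$.

\medskip
{\sl A target that imitates noise.} Arrange the first $10n$ labels in consecutive pairs, and divide the pairs into five groups of $n$. Let $D^j(y)\in\R^n$ list the differences within the pairs of group $j$. Draw odd functions $\chi_j:\{-1,1\}^n\to[-1,1]$ as follows: for each $j$ and each pair of opposite sign vectors, draw one independent value from the density $\cos^2(\pi z/2)$. Define
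\[
h(y)=\frac1{10n}\Bigl\{\sum_{c=1}^{10n}y_c+\sum_{j=1}^5\chi_j\bigl(\sgn D^j(y)\bigr)\min_{i\le n}|D^j_i(y)|\Bigr\},
\]
where a term of the second sum is zero if its minimum is zero. This function is continuous, piecewise linear, odd and equivariant. Its partial derivatives are $0$, $1/(10n)$ or $(1\pm\chi_j)/(10n)$, so it is a target.

Let ${\cal D}$ be the event that, for each $j$, no two of the vectors $\sgn D^j(Y_t)$, $1\le t\le T$, are equal or opposite. In each group the differences of loadings within pairs sum to at most $2\sigma_+$. So at least $n/2$ of its pairs have a difference of at most $4\sigma_+/n$.

Condition on the path $X_{\cdot,0}$, and suppose that $|X_{t,0}|\le n$ for $1\le t\le T$. Distinct pairs are then independent. For each of the pairs just selected, the differences at times $t\ne t'$ are jointly Gaussian. Their means are bounded by $4\sigma_+$, their variances lie in $[2\sigma_-^2,2\sigma_+^2]$, and their correlation is $r_{t-t'}$. Since $\sup_{j\ne0}|r_j|<1$, each of the four sign combinations has probability at least some constant $\epsilon>0$. Thus
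\[
\Prob({\cal D}^c)\le2Te^{-n^2/2}+5T^2(1-\epsilon)^{n/2}\le1/16
\]
if $A_2$ is large enough.

Given $Y$, on ${\cal D}$, the $5T$ values of the $\chi_j$ that enter the data are independent, and hence so are the $U_t$. Put $L_t=\max_j\min_i|D_i^j(Y_t)|$. Each $U_t$ contains an independent summand whose density is the $\cos^2$ density scaled by $\beta L_t/(20n)$. The two hypotheses differ by the shift $\beta\theta F_t$. Consequently
\[
d^2\le2\Prob({\cal D}^c)+100\pi^2n^2\theta^2\,T\,\E(F_1^2/L_1^2).
\]
Given $X_{1,0}$, the $5n$ differences at time $1$ are independent and have bounded densities. Hence $\Prob(L_1\le z)\le(Anz)^5$, which gives $\|1/L_1\|_4\le An$. By the Cauchy--Schwarz inequality, $d^2\le1/8+An^4T\theta^2/k$. This is \eqref{hellinger}.
\end{proof}

Thus, for all these noise structures, uniformly consistent estimation over ${\cal G}$ requires $T\log^4T/C\to\infty$ and is possible when $T/C\to\infty$.

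\section{Limits on the Evidence for a Learning Effect}\label{sec:evidence}

In this section the noise is exchangeable, so in particular $\rho\ne0$.

\subsection{The minimum against the mean}

Suppose that the target is known to be either the minimum or the cross-sectional mean, which has no learning effect. Let ${\cal E}$ be the minimax error probability of a possibly randomized rule that chooses between them, with $\mu$ unknown. Put $v=\Var(\min_c\xi_{t,c})-1/C$, and let $\Phi$ be the standard Gaussian distribution function.

\begin{proposition}\label{testing}
For exchangeable noise and all $C$ and $T$, ${\cal E}\ge\Phi(-\sqrt{Nv}/2)$. If $\zeta$ and $\rho$ are fixed, $C\to\infty$ and $N/\log C\to\gamma\in[0,\infty]$, then
\[
{\cal E}\to\Phi\bigl(-\pi\sqrt{\gamma/48}\bigr).
\]
\end{proposition}

\begin{proof}
Let $F_t=\min_cY_{t,c}/\nu+M(C)$. This variable is centred and has variance $v$ by \eqref{varY}. Choose $\mu=\delta(g)$ under each hypothesis. Then $U_t=\tau\varepsilon_t$ for the mean and $U_t=bF_t+\tau\varepsilon_t$ for the minimum. With equal prior weights the Bayes error is $\E\Phi(-\sqrt J/2)$, where $J=N\overline{F^2}$. The function $z\mapsto\Phi(-\sqrt z/2)$ is convex and $\E J=Nv$, which proves the first claim.

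Conversely, regress $U_t$ on a constant and $bF_t$, and choose the minimum if the slope exceeds $1/2$. For every $\mu$ and either target, the error probability is $\E\Phi(-\sqrt{J^*}/2)$ with $J^*=N(\overline{F^2}-\bar F^2)$.

All moments of normalized Gaussian extremes converge to those of the Gumbel law \citep{Pickands}. Hence $v\sim\pi^2/(12\log C)$ and $\E F_t^4=O(v^2)$. If $\gamma>0$ then $K/T\le A/N\to0$ by Lemma \ref{lem}(a). By (G2), $J^*/(Nv)\to1$ in probability, so the two bounds have the same limit. If $\gamma=0$, a coin toss matches the lower bound.
\end{proof}

\subsection{What the BIC comparison detects}

The absence of reversion can be rejected from $Y$ alone, and $Y$ carries no information about the target. The next result shows what this implies for model selection.

\begin{proposition}\label{bic}
Let the data follow \eqref{model} with exchangeable noise and any $g\in{\cal G}$. Fit the model with target $\min$ by maximizing the likelihood, conditional on $\kappa_0$ and $\kappa_1$, over all real values of the drift and the reversion rate. Keep $\zeta$ and $\Sigma$ at their true values. As $T\to\infty$ with everything else fixed, almost surely
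\[
\hat\lambda\to\lambda^*=\lambda\,\frac{(C-1)\tau^2+\Cov\{g(Y_1),\min Y_1\}}{(C-1)\tau^2+\nu^2v}>0,
\qquad
\Bigl|\frac{\lambda^*}{\lambda}-1\Bigr|\le\frac{2(1-\rho^2)}{C\rho^2},
\]
and the BIC eventually prefers minimum reversion to the model without reversion.
\end{proposition}

\begin{proof}
Here $\Sigma^{-1}=Q/\nu^2+pp'/\tau^2$. Up to a constant, minus twice the log-likelihood at $(\tilde\mu,\tilde\lambda)$ is
\[
\nu^{-2}\sum_t|QBW_{t+1}+(\tilde\lambda-\lambda)sY_t|^2+\tau^{-2}\sum_t(U_t-\tilde\mu-\tilde\lambda s\min Y_t)^2 .
\]
Minimize over $\tilde\mu$ and divide by $T$. The result is a quadratic polynomial in $\tilde\lambda$. By the ergodic theorem its coefficients converge to those of
\[
s^2\bigl[(C-1)(\tilde\lambda-\lambda)^2+\tau^{-2}\Var\{\lambda g(Y_1)-\tilde\lambda\min Y_1\}\bigr]+\text{constant},
\]
whose minimizer is $\lambda^*$. By (G1) and \eqref{gradient}, every target evaluated at $Y_1$ has variance at most $\nu^2(1-1/C)<(C-1)\tau^2$. The Cauchy--Schwarz inequality now gives $\lambda^*>0$ and $|\lambda^*/\lambda-1|\le2\nu^2/(C\tau^2)$, which implies the stated bound. Since $\lambda^*\ne0$, the gain in log-likelihood over $\tilde\lambda=0$ grows linearly in $T$, whereas the penalty grows logarithmically.
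\end{proof}

The fitted learning effect is therefore positive even under reversion to the maximum, for which the true effect is negative.

\subsection{Calibration to the mortality estimates}

Table \ref{tab} evaluates these bounds at the estimates in Table 4 of \citet{KV}, with their reported averages $\bar\sigma$ and $\bar\rho$ as common values. We use $M(14)=1.7034$ and $M(20)=1.8675$; the corresponding variances of the minimum are $0.3077$ and $0.2757$ \citep{Teichroew}. Taking $k=1$ in \eqref{topk} and \eqref{family} gives
\[
\sqrt{R({\cal L})}\ge e^{-N/8}\,\delta(\min).
\]

\begin{table}[ht]
\centering\small
\caption{Exchangeable calibration. The last three columns give the lower bound on $\sqrt{R({\cal L})}/\delta(\min)$, the lower bound on ${\cal E}$, and $\lambda^*/\lambda$ when the true target is the cross-sectional mean.}\label{tab}
\medskip
\begin{tabular}{lccccccc}
Data set & $C$ & $T$ & $N$ & $\delta(\min)$ & $e^{-N/8}$ & $\Phi(-\sqrt{Nv}/2)$ & $\lambda^*/\lambda$\\[3pt]
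Females 1921--2011 & 14 & 89 & 1.67 & 0.0043 & 0.81 & 0.38 & 0.96\\
Males 1921--2011   & 14 & 89 & 1.58 & 0.0038 & 0.82 & 0.38 & 0.96\\
Females 1951--2011 & 20 & 59 & 1.22 & 0.0039 & 0.86 & 0.40 & 0.96\\
Males 1951--2011   & 20 & 59 & 0.67 & 0.0030 & 0.92 & 0.42 & 0.98
\end{tabular}
\end{table}

In each calibration, every estimator has a worst-case root mean squared error above $80\%$ of the learning effect of minimum reversion. Every rule for choosing between the minimum and the mean has a worst-case error probability above $0.37$. By Proposition \ref{testing}, reducing this to $0.05$ would take more than $2300$ years of data.

These figures describe the calibrated model and are not a reanalysis of the mortality data. Population-specific volatilities, or a start far from equilibrium, can carry more information about the target.

\section{Conclusions and Further Research}\label{sec:conclusion}

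A preference for minimum reversion over no reversion shows that the populations are tied together, but it does not determine the sign or size of the learning effect. In equilibrium, with exchangeable and positively correlated noise, that effect can be estimated uniformly over rank-based targets exactly when the number of periods is large compared with the number of populations. Over all targets, the threshold for population-specific noise is the same up to logarithms.

Three questions remain open. We have not determined the exact constant in Proposition \ref{main} when $x$ has a finite positive limit, nor the correct power of $\log T$ in Proposition \ref{hetero}. We have also not treated population-specific reversion rates. With those, the target no longer cancels from the differences between populations, so they may allow faster estimation.

\end{document}
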